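# Near-Optimal Black-Box Certificates for Randomized Smoothing of Lipschitz Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

How much does a Lipschitz bound on the base classifier add to Gaussian randomized smoothing? We answer this for every Lipschitz classifier and all certifiers that make $n$ black-box queries. The best certifiable margin is the robust margin of the worst Lipschitz extension of the classifier to one more input dimension. This holds up to a radius shift of order $\sigma\sqrt{\log n}$, where $\sigma$ is the noise level, and explicit errors proportional to $n^{-1/2}$ and $\sqrt{(\log n)/d}$ in dimension $d$.

For a scalar margin, a simple procedure attains this value by moving each noise sample uphill. It is sound with any search for the uphill points, and it attains the value when the search is exact. We do not bound the cost of an exact search. For simplex-valued classifiers with any number of classes, the value is attained by a non-constructive certifier tailored to the classifier.

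The gain can be polynomial in the dimension. For an explicit unclipped margin whose exact Lipschitz constant is known, $O(\sqrt d)$ queries, search included, certify the radius $\sigma d^{1/4}/2$. Every certifier that queries only the noise samples needs $e^{\Omega(\sqrt d)}$ queries.

## 1 Introduction

Two kinds of $\ell_2$ robustness certificate scale to large networks. A Lipschitz certificate divides a margin $m$ by a Lipschitz bound $L$ (Tsuzuku et al., 2018). Randomized smoothing (RS) averages the classifier over Gaussian noise, and with $n$ samples its usual certificate cannot exceed about $\sigma\sqrt{2\log n}$ (Cohen et al., 2019).

Delattre et al. (2024) asked how the two interact. They used the Lipschitz constant of the base classifier to control both the Monte-Carlo variance and the slope of the smoothed classifier. At the best noise level, their Lipschitz-margin radius gains about 26%. They left open the choice of the mass $r$ of the output simplex, and their analysis does not say how much a different procedure could gain.

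The gain can be far larger. Suppose that the margin increases at nearly the full rate $L$ along a long segment starting at a noise sample. Then it cannot decrease quickly in any direction orthogonal to that segment, and one evaluation at the far end proves this. If different samples have different uphill directions, no single perturbation can oppose them all. We show that this mechanism accounts for essentially everything that can be certified beyond the usual ceiling of RS.

Our contributions are the following.

- Certifiers that query only the Gaussian samples cannot exceed the radius $m/L+O(\sigma\sqrt{\log n})$, whatever statistics they compute, see Section 3.1.
- We define the *lifted margin*. For scalar margins we give a procedure that certifies it at a dimension-free rate, up to the error of an untrusted search, see Sections 3.2 and 3.3.
- No adaptive black-box certifier improves on the lifted margin for any classifier, apart from explicit error terms, see Section 3.4. The characterization extends to simplex-valued classifiers, with a non-constructive certifier, see Section 3.5.
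- One gradient step suffices as a search in two cases with unclipped outputs. It gives the $d^{1/4}$ separation above, and it gives asymptotically exact certificates for wide random orthogonal networks, see Section 4.

## 2 Background & Related Work

### 2.1 Notation

Fix $d\ge3$, an input $x\in\mathbb R^d$, a class $y$, a noise level $\sigma>0$ and a risk $\alpha\in(0,1/2]$. Norms are Euclidean. Let $\delta\sim\mathcal N(0,\sigma^2I)$ and $\tilde g(z)=\mathbb E\,g(z+\delta)$. For a budget of $n$ queries, put
$$\lambda=\sqrt{2\log(n/\alpha)},\qquad \eta=\lambda/\sqrt{d-1}.$$

We consider two promises on the base classifier.

**Scalar margins.** The class $\mathcal F_{L,r}$ consists of the $L$-Lipschitz functions $g:\mathbb R^d\to[-r,r]$. The case $r=\infty$ corresponds to smoothing a difference of logits. The *robust margin* is
$$M(g,R)=\min_{\|\tau\|\le R}\tilde g(x+\tau).$$

**Simplex outputs.** The class $\mathcal G_{L,r}$, with $r<\infty$, consists of the $L$-Lipschitz maps $F$ into $\Delta_r^{c-1}=\{p\in\mathbb R^c:p\ge0,\ \sum_kp_k=r\}$. This is the setting of Delattre et al. (2024). Here $M(F,R)=\min_{k\ne y}M(F_y-F_k,R)$.

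In both cases, a positive robust margin means that the smoothed prediction is constant within radius $R$.

A *certifier* is a randomized algorithm that knows $x$, $\sigma$, $R$ and the promise. It makes at most $n$ adaptive queries and outputs a number $\hat M$. A query returns the germ of the classifier at a point, hence its value and all derivatives that exist there. The certifier is *sound at radius $R$* if
$$\mathbb P\big(\hat M>M(g,R)\big)\le\alpha\quad\text{for every }g\text{ satisfying the promise.}$$
Soundness at a radius implies soundness at every smaller radius. Computation is unrestricted, and a certifier may be designed to perform well on one particular classifier.

### 2.2 Lipschitz Continuity and Randomized Smoothing

Lipschitz networks come with a known constant $L$. Gradient-norm-preserving architectures make this bound tight almost everywhere (Anil et al., 2019), and Brau et al. (2026) survey the area. Delattre et al. (2024, 2025) combine such a bound with the smoothed class probabilities. Dhar et al. (2026) apply a Lipschitz-margin certificate to the expected logits of a randomized network.

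Other refinements of RS use the distribution of the scores (Kumar et al., 2020), the gradient of the smoothed classifier (Mohapatra et al., 2020), or the variance and the gradient together (Zhang & Frank, 2026). These statistics are estimated from Gaussian samples around $x$.

### 2.3 Certificates from Additional Queries

The closest earlier idea is that of Cullen et al. (2022), who enlarge a certificate by certifying balls around other inputs. Li et al. (2022) sample from a second noise distribution. Our procedure moves each noise sample separately, and we prove a matching limit for each classifier.

The tools we use have a long history. Lipschitz lower envelopes go back to McShane (1934) and, in optimization, to Piyavskii (1972). A relaxation like (1) below is used for maximin dispersion (Haines et al., 2013). Statistical lower bounds from stochastic mirror descent appear in Lan et al. (2012). Hiding a direction from an oracle algorithm follows Nemirovski & Yudin (1983). Verifiers tailored to one instance are those of randomized certificate complexity (Aaronson, 2008).

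## 3 The Value of a Lipschitz Bound

The proofs of the propositions and theorems are in the appendix.

### 3.1 Gaussian Samples Alone Give an Additive Gain

Call a certifier *passive* if its queries are $x+\delta_1,\dots,x+\delta_n$, for independent copies $\delta_i$ of $\delta$.

**Proposition 1.** *Let $g\in\mathcal F_{L,r}$ and $R\ge\tilde g(x)/L+2\sigma\lambda$. On $g$, a passive certifier that is sound at radius $R$ outputs $\hat M>0$ with probability at most $2\alpha$.*

Better confidence intervals, variance estimates and derivative estimates therefore cannot do much more than add the two classical radii.

### 3.2 One More Dimension for the Lifted Margin

Consider all $L$-Lipschitz functions $\bar g:\mathbb R^{d+1}\to[-r,r]$ with $\bar g(\cdot,0)=g$. By McShane's formula, the smallest one is $(z,\rho)\mapsto g_\rho(z)$, where
$$g_\rho(z)=\max\Big\{-r,\ \sup_{u\in\mathbb R^d}\Big[g(z+u)-L\sqrt{\|u\|^2+\rho^2}\Big]\Big\}.$$
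The *lifted margin* lets the adversary spend part of its budget in the new direction:
$$\Lambda(g,R)=\min_{\|\tau\|^2+\rho^2\le R^2}\ \mathbb E\,g_\rho(x+\tau+\delta).\tag{1}$$

**Proposition 2.** *Let $g\in\mathcal F_{L,r}$ and $m=\tilde g(x)$.*

*(a) We have $m-LR\le\Lambda(g,R)\le M(g,R)$, and $\Lambda$ is nonincreasing and $L$-Lipschitz in $R$. In (1) one may take $\rho=\sqrt{R^2-\|\tau\|^2}$, and the objective is then convex in $\tau$.*

*(b) If $r=\infty$ and $g$ is in fact $\ell$-Lipschitz with $\ell<L$, then $\Lambda(g,R)\le m-R\sqrt{L^2-\ell^2}$.*

*(c) If $r<\infty$, $m>0$ and $R\ge\sqrt{12mr}/L$, then $\Lambda(g,R)<0$.*

A large gain over the radius $m/L$ thus needs a nearly tight Lipschitz bound and a mass $r$ much larger than the margin.

### 3.3 The Uphill Certification Procedure

**Algorithm 1** (inputs $g,x,\sigma,L,r,\alpha$, a radius $R>0$ and $n\ge4$). Set $\theta_1=0\in\mathbb R^d$. For $i=1,\dots,n$:

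1. Set $\rho_i=R/\sqrt{1+\|\theta_i\|^2}$ and $\tau_i=\rho_i\theta_i$.
2. Draw $\delta_i$ independently of the past, and set $z_i=x+\tau_i+\delta_i$.
3. Obtain a vector $u_i$ from any search, and set $N_i=\sqrt{\|u_i\|^2+\rho_i^2}$.
4. Set $S_i=g(z_i+u_i)-LN_i$ and $a_i=(\tau_i+u_i)/N_i$. If $S_i<-r$, replace $(S_i,a_i)$ by $(-r,0)$.
5. Set $\theta_{i+1}=\theta_i-a_i/\sqrt n$.

Return
$$\hat M=\frac1n\sum_{i=1}^nS_i-\mathrm{shift},\qquad \mathrm{shift}=\frac{L}{\sqrt n}\Big(2R+\sigma\sqrt{2\log(1/\alpha)}\Big).$$

The search should try to make $S_i$ large. It may use the weights of the network or any heuristic.

**Theorem 1.** *Let $g\in\mathcal F_{L,r}$.*

*(a) Algorithm 1 is sound at radius $R$, whatever the search.*

*(b) Let $\varepsilon_i=g_{\rho_i}(z_i)-S_i\ge0$ be the search errors. With probability at least $1-\alpha$,*
$$\hat M\ge\Lambda(g,R)-\frac1n\sum_i\varepsilon_i-2\,\mathrm{shift}.$$

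*(c) Suppose that $\|u_i\|=T>0$ for all $i$, and let $\chi_i=g(z_i)+LT-g(z_i+u_i)\ge0$. With probability at least $1-\alpha$,*
$$\hat M\ge M(g,R)-\frac1n\sum_i\chi_i-\frac{LR^2}{2T}-2\,\mathrm{shift}.$$

When $u_i$ follows the gradient, the sequence $\tau_i$ is a stochastic gradient attack on $\tilde g$. One more evaluation per step turns the failure of this attack into a certificate.

For any given $g$, a search with arbitrarily small errors can be built into the certifier, by choosing $u_i$ from a countable dense set. The result makes $n$ queries and remains sound on all of $\mathcal F_{L,r}$.

### 3.4 A Matching Limit for Every Classifier

**Theorem 2.** *Let $g\in\mathcal F_{L,r}$, $R\ge0$ and $b>0$. Put*
$$\kappa=(1+\eta)(\lambda+b)\sigma,\qquad R'=\kappa+\sqrt{R^2+\kappa^2}\le R+2\kappa.$$
*On $g$, every $n$-query certifier that is sound at radius $R'$ satisfies, with probability at least $1-2\alpha$,*
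$$\hat M\le\Lambda(g,R)+2LR'\big(\eta+e^{-b^2/2}\big).$$

The bound holds for each $g$, including against certifiers designed for that $g$.

**Corollary 1.** *Fix $\alpha$, and let $n\to\infty$ with $\log n=o(\min\{d,R^2/\sigma^2\})$. Uniformly over $g\in\mathcal F_{L,r}$, the following hold at radius $R$.*

- *Some sound $n$-query certifier, depending on $g$, outputs at least $\Lambda(g,R)-o(LR)$ with probability at least $1-\alpha$.*
- *Every sound $n$-query certifier outputs at most $\Lambda(g,R)+o(LR)$ with probability at least $1-2\alpha$.*

**Remark.** A radius shift of order $\sigma\sqrt{\log n}$ is necessary in Theorem 2. Take $g\equiv m$ and $r=\infty$, so that $\Lambda(g,R)=m-LR$. Let $q=\Phi^{-1}(\alpha^{1/n})\sim\sqrt{2\log n}$, where $\Phi$ is the standard normal distribution function.

If $n$ samples all lie in $A=\{g\ge m\}$, one may assert $\mathbb P(x+\delta\in A)\ge\Phi(q)$ at risk $\alpha$. Let $\|\tau\|\le R+\sigma q$. The Neyman–Pearson bound and Gaussian isoperimetry then give
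$$\mathbb P\big(\operatorname{dist}(x+\tau+\delta,A)\le t\big)\ge\Phi\big((t-R)/\sigma\big)\qquad(t\ge0).$$
This certifies the margin $\Lambda(g,R)-L\sigma/\sqrt{2\pi}$ at radius $R+\sigma q$.

### 3.5 Many Classes on the $r$-Simplex

If $F\in\mathcal G_{L,r}$, then $F_y-F_k\in\mathcal F_{\sqrt2L,r}$. One can run Algorithm 1 for each $k\ne y$ and return the minimum. This is sound without a union bound, because an error requires the run for the worst $k$ to fail. For $c\ge3$, however, the joint promise may contain more information.

The optimal value still has the same form. Define
$$\Lambda(F,R)=\min\ \mathbb E\,(\bar F_y-\bar F_k)(x+\tau+\delta,\rho).$$
The minimum is over $k\ne y$, over $\|\tau\|^2+\rho^2\le R^2$, and over the $L$-Lipschitz maps $\bar F:\mathbb R^{d+1}\to\Delta_r^{c-1}$ with $\bar F(\cdot,0)=F$. It is attained, by the Arzelà–Ascoli theorem and dominated convergence.

**Theorem 3.** *Let $F\in\mathcal G_{L,r}$ and $R\ge0$.*

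*(a) Put $R_+^2=R^2+4r^2(c-1)\log(1/\alpha)/(nL^2)$. For every $t<\Lambda(F,R_+)$, some $n$-query certifier is sound on $\mathcal G_{L,r}$ at radius $R$ and always outputs $t$ on $F$.*

*(b) Suppose that $\eta<1/2$. With $b$ and $\kappa$ as in Theorem 2, put*
$$R''=\frac{R+2\kappa+2\sqrt2\,\eta r/L}{1-2\eta}.$$
*On $F$, every $n$-query certifier that is sound on $\mathcal G_{L,r}$ at radius $R''$ outputs at most $\Lambda(F,R)+2re^{-b^2/2}$, with probability at least $1-2\alpha$.*

The certifier in (a) depends on $F$ and comes from a minimax argument.

## 4 Examples

This section is analytical, and we report no numerical experiments. In both examples $r=\infty$ and the search is one gradient step, so Algorithm 1 makes $2n$ queries in total.

### 4.1 A Polynomial Gain in the Radius

For even $d$, write $z=(z',z'')$ with two blocks of dimension $d/2$. Let $x=0$ and
$$g(z)=2\sigma+\frac{\|z'\|-\|z''\|}{\sqrt2}.$$
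This function is $1$-Lipschitz and $\tilde g(0)=2\sigma$. Its unsmoothed decision boundary is within distance $2\sqrt2\sigma$ of $x$.

**Theorem 4.** *Fix $\alpha$, let $d$ be even and large enough, and put $R=\sigma d^{1/4}/2$.*

*(a) Run Algorithm 1 with $L=1$, $n=\lceil64\sqrt d\rceil$ and $u_i=\frac12\sigma\sqrt d\,\nabla g(z_i)$. It outputs $\hat M>\sigma$ with probability at least $1-\alpha-ne^{-d/7}$.*

*(b) Suppose that a certifier is sound at radius $R$ and outputs $\hat M>0$ on $g$ with probability more than $2\alpha$. It needs $e^{\Omega(\sqrt d)}$ queries if it is passive and knows $L=1$. It also needs $e^{\Omega(\sqrt d)}$ queries if it is adaptive and knows only $L=2$.*

The variance of $g(z+\delta)$ is at most $\sigma^2$. By Cantelli's inequality, a robust margin above $\sigma$ also certifies the hard majority vote.

### 4.2 A Lipschitz-Variance-Margin Formula for Deep Networks

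Let $W_1,\dots,W_{D+1}$ be independent Haar orthogonal $d\times d$ matrices, with $D\ge1$. With the absolute value taken entrywise, define
$$h_1=W_1z,\qquad h_{j+1}=W_{j+1}|h_j|,\qquad g(z)=m_0+(h_{D+1})_1,$$
where $m_0$ is any constant. This network is $1$-Lipschitz and $\|\nabla g\|=1$ almost everywhere. Let
$$\mathbb V=\mathbb E_\delta\|\nabla g(x+\delta)-\nabla\tilde g(x)\|^2$$
be the variance of its gradient under the noise.

**Theorem 5.** *Fix $x$ and $0<R\le\sigma\sqrt d$. Put $\zeta=R/(\sigma\sqrt d)$ and $A=\tilde g(x)-R\sqrt{1-\mathbb V}$. Run Algorithm 1 with $L=1$ and $u_i=R\zeta^{-1/7}\nabla g(x+\delta_i)$. For an absolute constant $C$, with expectations over the weights and the samples,*
$$\mathbb E|M(g,R)-A|\le CDR\zeta^{1/7},\qquad 
\mathbb E(A-\hat M)_+\le CDR\zeta^{1/7}+C\,\mathrm{shift}.$$

Take a fixed depth, $\sigma\le R=o(\sigma\sqrt d)$ and $n\to\infty$. The procedure then certifies the true robust margin up to $o(R)$ in expectation. The margin is lost at rate $\sqrt{L^2-\mathbb V}$ instead of $L$, so the variance of the gradient improves the certificate. At $x=0$ the network is even, and this rate is zero.

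The proof uses the local linearity of random networks, known in other models (Bartlett et al., 2021). We prove the version we need.

## 5 Conclusion

Up to explicit error terms, the value of a Lipschitz bound in black-box randomized smoothing is determined by extending the classifier to one more dimension. Gaussian samples alone give an additive gain, while uphill queries can give a gain polynomial in $d$. Large gains need a nearly tight Lipschitz bound and a large simplex mass.

Three questions remain open: the exact optimum within the window of width $O(\sigma\sqrt{\log n})$, an efficient optimal certifier for the joint multi-class promise, and the size of the gain on trained networks.

## Appendix A: Standard Facts

**(G)** If $\phi$ is $K$-Lipschitz, then $\mathbb Ee^{t(\phi(\delta)-\mathbb E\phi(\delta))}\le e^{t^2K^2\sigma^2/2}$ for all real $t$. Hence $\phi(\delta)$ has variance at most $K^2\sigma^2$, and $\mathbb P(\phi(\delta)\ge\mathbb E\phi(\delta)+K\sigma b)\le e^{-b^2/2}$ for $b>0$ (Boucheron et al., 2013).

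**(S)** If $v$ is uniform on the unit sphere of a $k$-dimensional subspace, then $\mathbb P(\langle z,v\rangle>t\|z\|)\le e^{-kt^2/2}$ for every $z$ and $t\ge0$ (Ball, 1997).

**(K)** An $L$-Lipschitz map from a subset of a Euclidean space into $\Delta_r^{c-1}$ extends to the whole space, with the same constant and with values in $\Delta_r^{c-1}$. This is Kirszbraun's theorem (1934) followed by Euclidean projection.

**(M)** Let $X$ be compact and convex and let $Y$ be convex. If $\phi:X\times Y\to\mathbb R$ is affine in each variable and continuous in the first, then $\min_X\sup_Y\phi=\sup_Y\min_X\phi$ (Fan, 1953).

**(N)** If $\xi\sim\mathcal N(0,\sigma^2I_k)$, then $\|a+\xi\|$ stochastically dominates $\|\xi\|$ for every $a$. Also $\mathbb P(\|\xi\|\le\sigma\sqrt k/2)\le(e^{3/4}/4)^{k/2}$, and $\mathbb E\|\xi\|^{-2}=1/(\sigma^2(k-2))$ for $k\ge3$.

Finally, $t\le(t^2+N^2)/(2N)$ for $N>0$. For vectors $P\ne0$ and $Q$, this gives
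$$\|P+Q\|\le\|P\|+\frac{\langle P,Q\rangle}{\|P\|}+\frac{\|Q\|^2}{2\|P\|}.\tag{2}$$

## Appendix B: Proofs for Section 3

### B.1 Proof of Proposition 1

Fix a unit vector $v$. Put
$$\psi(z)=\tilde g(x)+2L\sigma\lambda-L\langle z-x,v\rangle,\qquad g'=\max\{-r,\min\{g,\psi\}\}\in\mathcal F_{L,r}.$$
The function $\delta\mapsto g(x+\delta)-\psi(x+\delta)$ is $2L$-Lipschitz with mean $-2L\sigma\lambda$. By (G) and a union bound, $g<\psi$ at all $n$ samples with probability at least $1-\alpha$. On this event $g'=g$ near every query, so the two runs coincide.

The variable $\psi(x+Rv+\delta)$ is Gaussian with nonpositive mean. Moreover, $g'$ is at most $\psi$ clipped to $[-r,r]$. Clipping is odd and nondecreasing, so $M(g',R)\le0$. Soundness on $g'$ completes the proof. ∎

### B.2 Proof of Proposition 2

(a) The Lipschitz bound and the choice $u=0$ give
$$g-L|\rho|\le g_\rho\le g.\tag{3}$$
Taking $\rho=0$ in (1) gives $\Lambda\le M$. The function $(z,\rho)\mapsto g_\rho(z)$ is a supremum of $L$-Lipschitz functions, so the objective in (1) is $L$-Lipschitz. Its minimum over the ball of radius $R$ is therefore nonincreasing and $L$-Lipschitz in $R$. At $R=0$ it equals $m$.

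Since $g_\rho$ is nonincreasing in $|\rho|$, we may take $\rho^2=R^2-\|\tau\|^2$. Substituting $w=\tau+u$ turns the supremum into
$$\sup_w\Big[g(x+\delta+w)-L\sqrt{\|w\|^2-2\langle w,\tau\rangle+R^2}\Big].$$
Each term is convex in $\tau$. Suprema and expectations preserve convexity.

(b) Take $(\tau,\rho)=(0,R)$. By Cauchy–Schwarz, $\ell\|u\|+R\sqrt{L^2-\ell^2}\le L\sqrt{\|u\|^2+R^2}$. Hence $g_R\le g-R\sqrt{L^2-\ell^2}$.

(c) We have $g(z+u)-g(z)\le\min\{L\|u\|,2r\}$. The function $t\mapsto\min\{Lt,2r\}-L\sqrt{t^2+R^2}$ is largest at $Lt=2r$. Its value there is $2r-\sqrt{4r^2+L^2R^2}$, which is at most $-2m$ because $m\le r$. Bounding a convex function on $[-r,r]$ by its chord gives
$$g_R\le\max\{-r,g-2m\}\le-r+(g+r)(1-m/r).$$
At $x+\delta$, the right side has expectation $-m^2/r<0$. ∎

### B.3 Proof of Theorem 1

**Lemma 1.** *In every run of Algorithm 1, and for every $\|\tau\|\le R$,*
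$$\sum_{i=1}^n\langle a_i,\tau_i-\tau\rangle\le2R\sqrt n.$$

*Proof.* Put $s=n^{-1/2}\le1/2$ and $\Theta_i=(\theta_i,1)$. Then $\|\Theta_i\|\ge1$ and $\Theta_i/\|\Theta_i\|=(\tau_i,\rho_i)/R$.

If step 4 makes no replacement, then
$$(a_i,0)=e_i+\beta_i\Theta_i,\qquad e_i=\frac{(u_i,-\rho_i)}{N_i},\qquad\beta_i=\frac{\rho_i}{N_i}\in(0,1],$$
and $\|e_i\|=1$. So $\Theta_{i+1}=(1-s\beta_i)\Theta_i-se_i$, where the first term has norm at least $1/2$. By (2),
$$\|\Theta_{i+1}\|\le\|\Theta_i\|-s\Big\langle\frac{\Theta_i}{\|\Theta_i\|},e_i+\beta_i\Theta_i\Big\rangle+s^2
=\|\Theta_i\|-\frac sR\langle a_i,\tau_i\rangle+s^2.$$
The resulting inequality also holds when $a_i=0$. Summing over $i$ gives
$$s\sum_i\langle a_i,\tau_i\rangle\le R\,(2-\|\Theta_{n+1}\|).$$
Also $-s\sum_i\langle a_i,\tau\rangle=\langle\theta_{n+1},\tau\rangle\le R\|\Theta_{n+1}\|$. Add the two inequalities. ∎

(a) Fix a deterministic $\tau^*$ with $\|\tau^*\|\le R$ and $\tilde g(x+\tau^*)=M(g,R)$. Put $w_i=\tau_i+u_i$. Since $\|\tau_i\|^2+\rho_i^2=R^2$, we have $N_i^2=\|w_i\|^2-2\langle w_i,\tau_i\rangle+R^2$. Therefore
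$$\|w_i-\tau^*\|\le\frac{\|w_i-\tau^*\|^2+N_i^2}{2N_i}\le N_i+\frac{\langle w_i,\tau_i-\tau^*\rangle}{N_i}.$$
As $g$ is $L$-Lipschitz and $z_i+u_i=x+\delta_i+w_i$, it follows that
$$S_i\le g(x+\tau^*+\delta_i)+L\langle a_i,\tau_i-\tau^*\rangle.$$
This remains true after the replacement in step 4, because $g\ge-r$. By Lemma 1,
$$\frac1n\sum_iS_i\le\frac1n\sum_ig(x+\tau^*+\delta_i)+\frac{2LR}{\sqrt n}.$$
The summands on the right are independent and do not involve the search. By (G), their average exceeds $M(g,R)+L\sigma\sqrt{2\log(1/\alpha)/n}$ with probability at most $\alpha$.

(b) Given the past, $(\tau_i,\rho_i)$ is fixed. So $g_{\rho_i}(z_i)$ is an $L$-Lipschitz function of $\delta_i$, with conditional mean at least $\Lambda(g,R)$. Apply the exponential bound in (G) conditionally at each step, and then Markov's inequality. With probability at least $1-\alpha$,
$$\frac1n\sum_ig_{\rho_i}(z_i)\ge\Lambda(g,R)-L\sigma\sqrt{2\log(1/\alpha)/n}\ge\Lambda(g,R)-\mathrm{shift}.$$
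Now use $S_i=g_{\rho_i}(z_i)-\varepsilon_i$.

(c) Here $N_i\le T+R^2/(2T)$, so $S_i\ge g(z_i)-\chi_i-LR^2/(2T)$. Repeat the argument of (b) with $g(z_i)$, whose conditional mean is at least $M(g,R)$. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

Put $\omega=(1+\eta)\lambda\sigma-\eta\sigma\sqrt d$. This is positive, because $\lambda>1$ and $\eta\sqrt d\le\lambda(1+1/\sqrt{d-1})$. For a unit vector $v$, define
$$U_v=\{z:\langle z,v\rangle<\eta\|z\|+\omega\},\qquad 
E_v=\{z:\eta\|z\|+\omega-\langle z,v\rangle\le\kappa\}.$$
The set $U_v$ is open. We will change the classifier only outside $U_v$.

**Lemma 2.** *Let $H$ be a linear hyperplane, and let $v$ range over its unit vectors.*

*(i) We have $\mathbb P(\delta\notin E_v)\le e^{-b^2/2}$.*

*(ii) If $z\in E_v$, $z+u\in U_v$ and $h\ge0$, then $\|u-hv\|^2\ge\|u\|^2+h^2-2h(\kappa+\eta\|u\|)$.*

*(iii) Fix a radius and a classifier $g$, scalar or simplex-valued. Suppose that for each $v$, some classifier satisfying the promise agrees with $g$ on $U_v$ and has robust margin at most $B$. Then a sound $n$-query certifier outputs $\hat M>B$ on $g$ with probability at most $2\alpha$.*

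*Proof.* (i) The function defining $E_v$ is $(1+\eta)$-Lipschitz. Its mean at $\delta$ is at most $(1+\eta)\lambda\sigma$. Apply (G).

(ii) We have $\langle u,v\rangle<\eta\|z\|+\eta\|u\|+\omega-\langle z,v\rangle\le\kappa+\eta\|u\|$. Expand the square.

(iii) Run the certifier on $g$. If all its queries lie in $U_v$, the run on the modified classifier is identical. So, for each $v$, soundness gives
$$\mathbb P(\hat M>B\text{ and all queries lie in }U_v)\le\alpha.$$
Now draw $v$ uniformly and independently of the run. By (S), each query lies outside $U_v$ with probability at most $e^{-(d-1)\eta^2/2}=\alpha/n$. A union bound concludes. ∎

**Proof of Theorem 2.** Let $(\tau,\rho)$ attain (1), with $\rho\ge0$. Translate coordinates so that $x+\tau=0$, and choose a hyperplane $H$ orthogonal to $\tau$. For a unit vector $v\in H$, define
$$g^v(z)=\max\Big\{-r,\ \sup_{z'\in U_v}\big[g(z')-L\|z-z'\|\big]\Big\}.$$
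Then $g^v\in\mathcal F_{L,r}$ and $g^v\le g$, with equality on $U_v$.

Put $h=\kappa+\sqrt{\kappa^2+\rho^2}$, so that $h^2-2h\kappa=\rho^2$. The point $hv$ is at distance $\sqrt{\|\tau\|^2+h^2}\le R'$ from $x$. Also $\rho\le h\le R'$.

Let $z\in E_v$ and $z+u\in U_v$, and put $N=\sqrt{\|u\|^2+\rho^2}$. Lemma 2(ii) gives $\|u-hv\|^2\ge N^2-2\eta hN$, and hence $\|u-hv\|\ge N-2\eta h$. Comparing the definitions of $g^v$ and $g_\rho$ yields
$$g^v(z+hv)\le g_\rho(z)+2L\eta h\qquad(z\in E_v).$$
For every $z$, inequality (3) gives $g^v(z+hv)\le g(z)+Lh\le g_\rho(z)+2Lh$. Take $z=\delta$ and use Lemma 2(i):
$$M(g^v,R')\le\mathbb E\,g^v(\delta+hv)\le\Lambda(g,R)+2LR'\big(\eta+e^{-b^2/2}\big).$$
Lemma 2(iii) completes the proof. ∎

**Proof of Corollary 1.** The first claim is Theorem 1(b) with a built-in search.

For the second, take $b=\lambda$. Then $\eta\to0$ and $\kappa=o(R)$. Apply Theorem 2 with $R-2\kappa$ in place of $R$. By Proposition 2(a), $\Lambda(g,R-2\kappa)\le\Lambda(g,R)+2L\kappa$. ∎

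### B.5 Proof of Theorem 3

The simplex has diameter $\sqrt2r$.

(a) Put $\varepsilon=\sqrt2r(c-1)\log(1/\alpha)/n$, so that $R_+^2=R^2+2\sqrt2r\varepsilon/L^2$. For $k\ne y$, let
$$\mathcal B_k=\big\{(G,\tau):G\in\mathcal G_{L,r},\ \|\tau\|\le R,\ (\tilde G_y-\tilde G_k)(x+\tau)\le t\big\}.$$
With locally uniform convergence of $G$, this set is compact and metrizable.

We claim that no probability measure $\pi$ on $\mathcal B_k$ satisfies $\mathbb E_\pi\|G(z)-F(z)\|\le\varepsilon$ for all $z$. Suppose that one does, and put
$$\bar\tau=\mathbb E_\pi\tau,\qquad \Psi(z)=\mathbb E_\pi G(z+\tau-\bar\tau),\qquad 
\rho^2=\mathbb E_\pi\|\tau-\bar\tau\|^2+\frac{2\sqrt2r\varepsilon}{L^2}.$$
The map $\Psi$ is $L$-Lipschitz and takes values in the simplex. For all $z,z'$, Jensen's inequality and the diameter bound give
$$\|\Psi(z)-F(z')\|^2\le\mathbb E_\pi\|G(z+\tau-\bar\tau)-G(z')\|^2+2\sqrt2r\varepsilon
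\le L^2\big(\|z-z'\|^2+\rho^2\big).$$
So the map equal to $F$ on $\mathbb R^d\times\{0\}$ and to $\Psi$ on $\mathbb R^d\times\{\rho\}$ is $L$-Lipschitz. Extend it by (K). Since $\|\bar\tau\|^2+\rho^2\le R_+^2$,
$$\Lambda(F,R_+)\le\mathbb E\,(\Psi_y-\Psi_k)(x+\bar\tau+\delta)\le t.$$
This contradicts the choice of $t$ and proves the claim.

If $\mathcal B_k$ is nonempty, apply (M) to $\mathbb E_\pi\int\|G-F\|\,d\nu$, where $\nu$ ranges over finitely supported probability measures on $\mathbb R^d$. We obtain $\nu_k$ with $\int\|G-F\|\,d\nu_k>\varepsilon$ for all $(G,\tau)\in\mathcal B_k$. Hence $\nu_k(G\ne F)\ge\varepsilon/(\sqrt2r)$. If $\mathcal B_k$ is empty, take any $\nu_k$.

Let $\nu$ be the average of the $\nu_k$. The certifier queries $n$ independent points drawn from $\nu$. It outputs $t$ if all values agree with those of $F$, and $-r$ otherwise. If $M(G,R)<t$, then $\nu(G\ne F)\ge\log(1/\alpha)/n$. Such a $G$ passes the test with probability at most $\alpha$.

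(b) Let $(k,\tau,\rho,\bar F)$ attain $\Lambda(F,R)$. By reflection we may assume $\rho\ge0$. Translate so that $x+\tau=0$, and choose a hyperplane $H$ orthogonal to $\tau$. Put
$$\ell=\frac{\sqrt2r}L,\qquad h=\frac{\rho+2\kappa+2\eta\ell}{1-2\eta}.$$
For a unit vector $v\in H$, set $F^v=F$ on $U_v$, and set $F^v(z+hv)=\bar F(z,\rho)$ for $z\in E_v$.

Each of these two pieces is $L$-Lipschitz. To compare them, let $z\in E_v$ and $z+u\in U_v$. If $\|u-hv\|\ge\ell$, the diameter bound gives the Lipschitz inequality. Otherwise $\|u\|\le\ell+h$, and Lemma 2(ii) gives
$$\|u-hv\|^2\ge\|u\|^2+h\big[(1-2\eta)h-2\kappa-2\eta\ell\big]=\|u\|^2+h\rho\ge\|u\|^2+\rho^2.$$
So $\|\bar F(z,\rho)-F(z+u)\|\le L\|u-hv\|$ in both cases. Thus $F^v$ is well defined and $L$-Lipschitz, and (K) extends it to a member of $\mathcal G_{L,r}$.

The point $hv$ is at distance $\sqrt{\|\tau\|^2+h^2}\le R''$ from $x$. Margins lie in $[-r,r]$, so Lemma 2(i) gives $M(F^v,R'')\le\Lambda(F,R)+2re^{-b^2/2}$. Apply Lemma 2(iii). ∎

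## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4

(a) Let $\|\tau\|\le R$. By (N), $\mathbb E\|\tau'+\delta'\|\ge\mathbb E\|\delta'\|$. By (2) and (N),
$$\mathbb E\|\tau''+\delta''\|\le\mathbb E\|\delta''\|+\frac{R^2}{2\sigma\sqrt{d/2-2}}.$$
For $d\ge6$, this gives $M(g,R)\ge2\sigma-R^2/(2\sigma\sqrt{d-4})\ge7\sigma/4$.

Put $T=\sigma\sqrt d/2$. If $z'\ne0$ and $\|z''\|\ge T/\sqrt2$, then $g(z+T\nabla g(z))=g(z)+T$. By (N), this condition fails at a given step with probability at most $e^{-d/7}$. So all the $\chi_i$ vanish with probability at least $1-ne^{-d/7}$.

Finally, $R^2/(2T)=\sigma/4$ and $2\,\mathrm{shift}\le\sigma/4+o(\sigma)$. Theorem 1(c) gives $\hat M\ge5\sigma/4-o(\sigma)$ with the stated probability.

(b) Let $n$ now be the budget of the certifier. In the passive case, Proposition 1 forces $R<2\sigma+2\sigma\lambda$.

In the adaptive case with $L=2$, we may assume $\eta\le0.1$, since otherwise $\lambda=\Omega(\sqrt d)$. Apply Theorem 2 with $b=3$ and with $\kappa$ in place of $R$. Then $\kappa\ge4\sigma$ and $R'=(1+\sqrt2)\kappa\le3(\lambda+3)\sigma$. By Proposition 2(b), the resulting upper bound on $\hat M$ is at most
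$$2\sigma-\sqrt3\kappa+4(1+\sqrt2)(0.1+e^{-4.5})\kappa\le2\sigma-0.65\kappa<0.$$
This forces $R<3(\lambda+3)\sigma$.

In both cases $\lambda=\Omega(d^{1/4})$, so $n=\alpha e^{\lambda^2/2}=e^{\Omega(\sqrt d)}$. ∎

### C.2 Proof of Theorem 5

Below, $C$ denotes absolute constants. Define the linearization error
$$\mathcal E(z,t)=\sup_{\|w\|\le t}\big|g(z+w)-g(z)-\langle\nabla g(z),w\rangle\big|.$$

**Lemma 3.** *For fixed $z\ne0$ and $t>0$, we have $\mathbb E_W\,\mathcal E(z,t)\le CD\,t^{4/3}\|z\|^{-1/3}$.*

*Proof.* Since $\mathcal E\le2t$, we may assume $t\le\|z\|$. Each $h_j$ is uniform on the sphere of radius $\|z\|$, so almost surely it has no zero coordinate. Put
$$J_j=\operatorname{diag}(\operatorname{sign}h_j),\qquad v_D=W_{D+1}^\top(1,0,\dots,0)^\top,\qquad v_{j-1}=W_j^\top J_jv_j.$$
The $v_j$ are unit vectors, and $v_0=\nabla g(z)$.

Let $h_j'$ be the preactivations at $z+w$, so that $\|h_j'-h_j\|\le t$. Telescoping over the layers gives
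$$g(z+w)-g(z)-\langle v_0,w\rangle=\sum_{j=1}^D\big\langle v_j,\ |h_j'|-J_jh_j'\big\rangle.$$

Fix a layer, drop its index, and write $e=h'-h$. Coordinate $i$ of $|h'|-Jh'$ lies in $[0,2(|e_i|-|h_i|)_+]$. Put $\mu=(t^2\|z\|)^{-1/3}\ge1/\|z\|$. Since $|v_ie_i|\le\mu e_i^2+v_i^2/(4\mu)$,
$$|v_i|\,(|e_i|-|h_i|)_+\le\mu e_i^2+\frac{v_i^2}{4\mu}\mathbf 1\{4\mu|h_i|<|v_i|\}.$$
Uniformly in $w$, the layer therefore contributes at most
$$2\mu t^2+\frac{Y}{2\mu},\qquad Y=\sum_iv_i^2\,\mathbf 1\{4\mu|h_i|<|v_i|\}.$$

To bound $\mathbb EY$, let $p=|h|/\|z\|$ and condition on the weights up to this layer. Multiply the next weight matrix on the right by an orthogonal matrix $O$ that fixes $p$. This preserves its law and all later preactivations, and it replaces $v$ by $O^\top v$. So the component of $v$ orthogonal to $p$ has a uniform direction.

It follows that $|v_i|\le p_i+|\xi_i|$, where $\xi_i$ is independent of $h$ and is distributed as a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. On the event $4\mu|h_i|<|v_i|$ we have $p_i<|v_i|/4$. On that event, therefore, $|v_i|\le2|\xi_i|$ and $p_i\le|\xi_i|/(2\mu\|z\|)$.

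The standard spherical bounds $\mathbb P(p_i\le s)\le s\sqrt d$ and $\mathbb E|\xi_i|^3\le Cd^{-3/2}$ now give $\mathbb EY\le C/(\mu\|z\|)$. Both $\mu t^2$ and $1/(\mu^2\|z\|)$ equal $t^{4/3}\|z\|^{-1/3}$. Summing over the layers proves the lemma. ∎

Put $T=R\zeta^{-1/7}\ge R$. By (N) and Jensen's inequality, $\mathbb E\|x+\delta\|^{-1/3}\le C(\sigma\sqrt d)^{-1/3}$. Lemma 3 then gives
$$\mathbb E\,\mathcal E(x+\delta,2T)\le CDR\zeta^{1/7}.\tag{4}$$

Since $\|\nabla g\|=1$ almost everywhere, $\|\nabla\tilde g(x)\|^2=1-\mathbb V$. So $A$ is the minimum of $\tilde g(x)+\langle\nabla\tilde g(x),\tau\rangle$ over $\|\tau\|\le R$. It follows that $|M(g,R)-A|\le\mathbb E_\delta\,\mathcal E(x+\delta,R)$, and (4) proves the first claim.

For the second, put $X_i=g(x+\delta_i)+\langle\nabla g(x+\delta_i),\tau_i\rangle$. Linearizing at $x+\delta_i$ and using $N_i\le T+R^2/(2T)$ gives
$$S_i\ge X_i-\mathcal E(x+\delta_i,2T)-\tfrac12R\zeta^{1/7}.$$
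Given the weights and the past, $X_i$ has mean at least $A$ and standard deviation at most $\sigma+R$. Martingale differences are orthogonal, so
$$\mathbb E\Big(A-\frac1n\sum_iX_i\Big)_+\le\frac{\sigma+R}{\sqrt n}\le\mathrm{shift}.$$
Together with (4), this proves the second claim. ∎
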